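# Jump Detection Near Cusps and Contact Points of Blurred Regression Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the whole jump set of a regression surface can be recovered from an $n\times n$ noisy image under unknown, location-dependent blur of extent $\rho$. The surface is Lipschitz away from its jumps, jump sizes are bounded below, and jump location curves may meet with contact of order $k\in[1,2]$. We find the exact order of the minimax Hausdorff risk under Gaussian noise as a function of $n$, $\rho$, the smallest local spread of the blur, and its symmetry group. One detector attains it without knowing the blur, given bounds on the regularity of the surface and on the noise variance. For tangential contact ($k=2$), the symmetry about the two axes assumed by Kang and Qiu (2014) gives the rate $\max(\rho^{1/2},n^{-1/2})$. The $\rho^{1/2}$ barrier persists for fixed surfaces, so their consistency theorem, as stated, holds for no detector. Circular symmetry removes the barrier, and some blurs then make detection polynomially more accurate than no blur. Up to logarithmic factors, which we determine, the best location-invariant blur gives $n^{-3/5}$ for $k=2$, and the best location-dependent blur gives $n^{-2/3}$.

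**Key Words:** Adaptive estimation; Edge detection; Hausdorff distance; Jump location curves; Minimax lower bound; Point spread function; Singular points.

## 1 Introduction

Images of grains, cells or bubbles contain objects that touch. Two round objects in contact are separated by a gap whose width at distance $t$ from the contact point is of order $t^2$. If gaps narrower than $w$ cannot be seen, a piece of the outline of length about $w^{1/2}$ is lost, which is much more than $w$. The difficulty is familiar in practice. For instance, Wiebicke *et al.* (2017) report a systematic over-detection of contacts between sand grains in tomographic images. This paper asks how much of the outline must be lost when the image is blurred, sampled on a grid, and noisy.

Our starting point is Kang and Qiu (2014), abbreviated KQ below. They allow the point spread function (psf) to be unknown and to change arbitrarily with location. It need only be a bounded density, symmetric about both axes and supported in a disc of radius $\rho_n$. Their Theorem 3.1 gives the Hausdorff error $O(h_n)$ for bandwidths $h_n\gg\max\{\rho_n,(\log n/n)^{1/4}\}$, after removal of the image border and of discs of radius $h_n$ around singular points, such as points where curves meet. It is natural to ask how small the error can be made, and whether these discs are of the right size.

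The existing optimality theory does not answer these questions. Minimax rates for edges without blur are developed in Korostelev and Tsybakov (1993). Hausdorff estimation of boundaries usually relies on thickness conditions that exclude cusps (e.g., Cuevas and Rodríguez-Casal 2004, Singh *et al.* 2009), and so do sampling theorems for blurred shapes (Stelldinger and Köthe 2005). Hall *et al.* (2008) treat corners and vertices without blur. For a known, location-invariant psf, Goldenshluger *et al.* (2006) study change-points, and Goldenshluger and Zeevi (2006) study convex boundaries. The closest work on singular points under unknown blur appears to be Sarkar and Baichoo (2026). They obtain the parametric rate for junctions of straight rays with separated directions, from point observations under a location-invariant Gaussian-mixture blur. We know of no minimax result for tangential contact under blur.

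In this paper, we obtain matching upper and lower bounds for contact of order $1\le k\le2$, with no singular points removed. The mechanism is geometric. A psf with finitely many symmetries can avoid a thin gap together with all its reflected and rotated copies, and the gap then leaves no trace in the data. A circle centered near a long gap must cross it. A circularly symmetric psf therefore transfers a faint trace of the gap to nearby pixels, even when the gap contains no design point. Computer graphics has long used filtering and jittered sampling to retain thin features (Crow 1977, Cook 1986). Our results give the exact statistical gain for jump detection and show that no psf gains more.

Section 2 describes the detector and its bandwidth. Section 3 states the minimax results. Section 4 gives examples, including a fixed surface on which the KQ theorem fails. Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow it.

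## 2 Proposed Jump Detector

### 2.1 A jump detector based on rectangular cells

Let $\Lambda_n=\{(i/n,j/n):1\le i,j\le n\}$. We observe

$$Z_z=G\{f\}(z)+\varepsilon_z,\qquad G\{f\}(z)=\int f(z-u)\,g_z(du),\qquad z\in\Lambda_n. \tag{1}$$

Here $g_z$ is the psf at $z$, viewed as a probability measure. The errors are independent, with mean zero and variance at most $\sigma^2$, where $\sigma>0$. We write $\mu_z(A)=g_z\{u:z-u\in A\}$ for the weight that pixel $z$ gives to a set $A$. The closed disc with center $p$ and radius $t$ is $B(p,t)$, and $d_H$ is the Hausdorff distance. A *detector* is a measurable rule that returns a nonempty compact set.

Let $q$ be the smallest odd integer with $q\ge18\log_2n$. A *cell* is a set $A$ of at least $q$ design points that is the intersection of $\Lambda_n$ with a closed rectangle of any orientation. Split each cell, in a fixed way, into $q$ blocks whose sizes differ by at most one. Let $\widetilde Z(A)$ be the median of the $q$ block averages of the observations, and put

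$$e(A)=\sigma\sqrt{32q/|A|}.$$

Let $L$ bound the Lipschitz constant of $f$ away from its jumps. For a bandwidth $h$, let $\widehat S_h$ be the set of $z\in\Lambda_n$ for which some cells $A,A'\subset B(z,2h)$ satisfy

$$|\widetilde Z(A)-\widetilde Z(A')|>e(A)+e(A')+6Lh. \tag{2}$$

Scanning over thin rectangles follows Arias-Castro *et al.* (2005). The median of means goes back to Nemirovsky and Yudin (1983), and it lets us assume only two moments, as KQ do.

### 2.2 Choice of the bandwidth

We apply the method of Lepskii (1990) in the Hausdorff distance. Given a largest bandwidth $h_0$, let $H=\{2^{-j}h_0:j\ge0\}\cap[1/n,h_0]$.

1. Compute $\widehat S_h$ for each $h\in H$.
2. Call $h\in H$ *admissible* if, for every $h'\in H$ with $h'\ge h$, the set $\widehat S_{h'}$ is nonempty and $d_H(\widehat S_h,\widehat S_{h'})\le6h'$.
3. Return $\widehat S=\widehat S_{\hat h}$, where $\hat h$ is the smallest admissible bandwidth. If there is none, return $\Lambda_n$.

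## 3 Statistical Properties

Fix $1\le k\le2$, $L\ge0$, $\kappa>0$, $0<t_0\le1/8$ and $0<\gamma\le\gamma_0$, where $\gamma_0<1$ is the absolute constant of Lemma S.3. Let $\mathcal F_k$ be the class of bounded Borel functions $f$ on $\mathbb R^2$ for which there is a nonempty compact set $S\subset[1/8,7/8]^2$ with the following properties.

**(F1)** $f$ is $L$-Lipschitz on every closed disc disjoint from $S$.

**(F2)** For every $p\in S$ and $0<t\le t_0$, there are closed discs $D,D'\subset B(p,t)$ of radius $\gamma t$, a line $\ell$ through the center of $D'$, and a constant $a$, such that $f^*=f-a$ or $f^*=a-f$ satisfies

$$f^*\le Lt\ \text{ on }D,\qquad f^*\ge-Lt\ \text{ on }D',\qquad f^*\ge\kappa\ \text{ on }P=\{x\in D':\operatorname{dist}(x,\ell)\le\gamma t^k\}.$$

These conditions force $S$ to be the set of discontinuities of $f$. For $f=\kappa1_E$, condition (F2) holds if, near each boundary point and at each scale $t$, one side of the boundary contains a disc of size $t$ and the other contains a band of size $t\times t^k$. Corners correspond to $k=1$, the cusp $y^2=x^3$ to $k=3/2$, and touching discs to $k=2$. The curves need not be smooth.

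Next, let $0\le r\le\rho\le1$ and $m\in\{2,4,6,\dots\}\cup\{\infty\}$. Let $\mathcal G(\rho,r,m)$ be the class of families $g=(g_z)$ such that, for every $z$:

**(B1)** $g_z$ has a bounded density that vanishes for $|u|>\rho$;

**(B2)** $g_z$ is symmetric about both axes and invariant under rotation by $2\pi/m$, or under all rotations if $m=\infty$;

**(B3)** $g_z\{|u|<r/2\}\le1/2$.

For $\rho=0$, each $g_z$ is the point mass at the origin, so there is no blur. The class used by KQ is $\mathcal G(\rho,0,2)$. Their simulations use the conical density

$$\frac3{\pi R^2}\Big(1-\frac{|u|}R\Big)_+, \tag{3}$$

which gives mass $1/2$ to $\{|u|<R/2\}$. With a radius $R=R(z)\in[r,\rho]$, it belongs to $\mathcal G(\rho,r,\infty)$. Thus $r$ is the smallest local spread of the blur.

Define

$$I_n(t)=n^2\,t\,(r+t^k)\Big(\frac{t^k}{\rho+t^k}\Big)^2 .$$

The ratio $I_n(t)/t$ is increasing. Let $\tau_n$ be the solution of $I_n(\tau_n)=\log n$, and put

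$$\psi_n=\max\Big\{\rho,\ \ (\rho/m)^{1/k},\ \ (n^{-1}-r)_+^{1/k},\ \ \tau_n\Big\}. \tag{4}$$

Below, $c$, $C$ and $n_0$ are positive constants that depend only on $k,L,\kappa,\gamma,t_0,\sigma$.

**Theorem 3.1.** *The following hold for all $n\ge n_0$, all $0\le r\le\rho\le1$ and all $m$.*

*(i) Let $\widehat S$ be the detector of Section 2 with $h_0=\min\{t_0,\kappa/(64L)\}$. For every $f\in\mathcal F_k$ and $g\in\mathcal G(\rho,r,m)$,*

$$\Pr\{d_H(\widehat S,S)>C\psi_n\}\le n^{-2}.$$

*(ii) Let the errors be $N(0,\sigma^2)$. There is a $g\in\mathcal G(\rho,r,m)$ such that every detector $\widetilde S$, even one that knows $g$, satisfies*

$$\sup_{f\in\mathcal F_k}\Pr\{d_H(\widetilde S,S)\ge c\psi_n\}\ge1/2 .$$

*Consequently, under Gaussian errors, $\inf_{\widetilde S}\sup_{f,g}\mathrm E\,d_H(\widetilde S,S)\asymp\psi_n$, uniformly in $(\rho,r,m)$.*

The detector uses only $L$, $\sigma$ and $h_0$. So there is no loss in rate from not knowing $k$, $\rho$, $r$ or $m$. By the Borel–Cantelli lemma, its error is $O(\psi_n)$ almost surely along any sequence of blurs.

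Each term of (4) is the length of a tip that can be missed for a different reason. A tip shorter than the blurring extent can be avoided by circles. A tip thinner than $\rho/m$ can be avoided by a psf with $m$-fold symmetry. A tip thinner than $n^{-1}-r$ can lie between two rows of pixels, out of their reach. Finally, a tip of length $t$ that cannot be avoided affects about $n^2t(r+t^k)$ pixels in the worst case, each by about $t^k/(\rho+t^k)$. Hence $I_n(t)$ is the energy of its trace.

Theorem 3.1 concerns the least favorable psf in a class. The next result concerns the most favorable one. Under Gaussian errors, let $R_n(g)=\inf_{\widetilde S}\sup_{f\in\mathcal F_k}\mathrm E\,d_H(\widetilde S,S)$ be the minimax risk for a known $g$.

**Theorem 3.2.** *Let $1<k\le2$ and $n\ge n_0$.*

*(i) If $g_z$ is the same probability measure at every $z$, then*

$$R_n(g)\ge c\,(\log n/n^3)^{1/(2k+1)}.$$

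*This order is attained by every $g\in\mathcal G(1/n,1/n,\infty)$, in particular by (3) with $R=1/n$.*

*(ii) For any family $g=(g_z)$ of probability measures,*

$$R_n(g)\ge c\,(\log n/n^2)^{1/(k+1)}.$$

*This order is attained by some $g\in\mathcal G(1/n,0,2)$.*

The lower bounds in Theorem 3.2 require neither symmetry nor bounded support.

## 4 Examples

### 4.1 Rates at corners and at tangential contacts

For $k=1$, formula (4) gives $\psi_n\asymp\max\{\rho,\sqrt{\log n}/n\}$ for all $r$ and $m$. At corners, then, only the extent of the blur matters. Table 1 shows how different the case $k=2$ is.

**Table 1:** Minimax Hausdorff rates for $k=2$, with $N=n^2/\log n$. The last column omits logarithmic factors.

| Blur | Parameters | Order of $\psi_n$ | At $\rho=n^{-2/3}$ |
|---|---|---|---|
| KQ conditions | $r=0,\ m=2$ | $\max\{\rho^{1/2},\,n^{-1/2}\}$ | $n^{-1/3}$ |
| Circular, arbitrary spread | $r=0,\ m=\infty$ | $\max\{\rho,\,n^{-1/2},\,(\rho^2/N)^{1/7}\}$ | $n^{-10/21}$ |
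| Circular, full spread | $r=\rho\ge1/n,\ m=\infty$ | $\max\{\rho,\,(\rho/N)^{1/5}\}$ | $n^{-8/15}$ |
| None | $\rho=0$ | $n^{-1/2}$ | not applicable |

To obtain the table, note that $\tau_n\asymp\max\{N^{-1/3},(\rho^2/N)^{1/7}\}$ when $r=0$, and $\tau_n\asymp\max\{N^{-1/3},(\rho/N)^{1/5}\}$ when $r=\rho$.

Write $\rho=n^{-a}$. For $1/2<a\le1$, every blur in the third row is polynomially better than no blur, although it is unknown and may change from pixel to pixel. For $2/5<a<3/4$, the second row is polynomially worse than both the third and the fourth. An image that is sharp in some places and blurred in others can thus be harder than a sharp image and also harder than one blurred everywhere.

### 4.2 Two convex objects

Apart from the logarithm, the lower bound for $k=2$ already holds for very simple images. Let $\psi_n^\circ$ be (4) with $\tau_n$ replaced by the solution $\tau_n^\circ$ of $I_n(\tau_n^\circ)=1$.

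**Proposition 4.1.** *Let $k=2$ and $n\ge n_0$, and let the errors be $N(0,\sigma^2)$. For every $(\rho,r,m)$, there are a $g\in\mathcal G(\rho,r,m)$ and two surfaces $\kappa1_E\in\mathcal F_2$ with the following properties. Each $E$ is the union of two smooth convex bodies with boundary curvature in $[6,10]$. Every detector has Hausdorff error at least $c\psi_n^\circ$, with probability at least $1/4$, on one of the two surfaces.*

Under the KQ conditions, exact discs suffice for the term $\rho^{1/2}$. Take two tangent discs of radius $1/8$, and enlarge both radii by $\rho/32$. The old contact point is at distance at least $(\rho/128)^{1/2}$ from the new outline. A circle meets a disc of radius $\rho$ in length at most $2\pi\rho$, so the added set meets each such disc in area at most $\pi\rho^2/8$. By Lemma S.4(a), a single $g\in\mathcal G(\rho,\rho,2)$ gives the two pictures exactly the same blurred image.

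### 4.3 A fixed surface

A minimax bound lets the surface depend on $n$, whereas the KQ theorem concerns a fixed surface. The barrier remains in that setting.

**Theorem 4.2.** *Let $0<\rho_n\le1$ and $\rho_n\to0$. There are $g_n\in\mathcal G(\rho_n,\rho_n,2)$, with densities bounded by $2/(\pi\rho_n^2)$, for which the following holds. For every sequence of detectors $\widetilde S_n$ and every law of the errors, including zero errors, there is a fixed $f=\kappa1_E\in\mathcal F_2$ such that*

$$\limsup_{n\to\infty}\rho_n^{-1/2}\,d_H(\widetilde S_n,S)\ge1/40\qquad\text{a.s.}$$

*The boundary of $E$ is a simple closed curve, smooth except at six corners and one cusp. At distance $t$ from its tip, the cusp has half-width between $t^2$ and $4t^2$.*

These surfaces and psfs satisfy the stated hypotheses of the KQ theorem. (Boundedness of the psf must be understood for each $n$, since densities on shrinking discs cannot be uniformly bounded.) Suppose its conclusion held for some detector. A detected point removed near a singular point is within $h_n$ of $S$, and a removed point of $S$ is within $O(h_n)$ of a retained one. The detected set, with only the border removed, would therefore be within $O(h_n)$ of $S$ in Hausdorff distance. This contradicts Theorem 4.2 whenever $h_n=o(\rho_n^{1/2})$.

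Such bandwidths are allowed by KQ. An example is $\rho_n=n^{-1/4}$ and $h_n=n^{-1/5}$, with threshold quantile $n^{1/2}$. So the theorem needs an additional hypothesis, whatever detector is used. On $\mathcal F_2$, circular symmetry is enough for the detector of Section 2: by the second row of Table 1, its error is $o(h_n)$ for all sequences $\rho_n,h_n$ that KQ allow, with nothing removed.

## 5 Conclusions

We have determined the minimax Hausdorff rate for blurred jump sets whose curves meet with contact of order at most two. At corners, the rate depends on the blur only through its extent. At cusps and contacts, it also depends on the symmetry and the smallest spread of the psf, and blur can either raise or lower the risk by a power of $n$.

The results have several limits. The least favorable psfs depend on location and may change abruptly, and those used for the first three terms of (4) have holes. The KQ model permits this, but better rates may hold for slowly varying or unimodal psfs, subject to Theorem 3.2. Jump sizes that tend to zero and contacts of order $k>2$ are not covered. Finally, our detector runs in polynomial time but is designed for the proofs. Its constants are conservative, and we have not studied it numerically.

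## Supplementary Materials

### S.1 Proof of Theorem 3.1(i)

**Lemma S.1.** *With probability at least $1-n^{-2}$, every cell $A$ satisfies*

$$\min_AG\{f\}-e(A)\le\widetilde Z(A)\le\max_AG\{f\}+e(A). \tag{5}$$

*Proof.* Each block has at least $|A|/(2q)$ points. By Chebyshev's inequality, its average error exceeds $e(A)$ in absolute value with probability at most $1/16$. The probability that this happens in more than half of the blocks is at most $2^q16^{-q/2}\le n^{-18}$. Otherwise (5) holds. Half-planes cut at most $n^4$ subsets from $n^2$ points, so there are at most $n^{16}$ cells. A union bound finishes the proof. ∎

**Lemma S.2.** *Let $g\in\mathcal G(\rho,r,m)$, $w>0$ and $w\ge5\rho/m$. Put $\phi=\min\{1,w/(5\rho)\}$, with $\phi=1$ if $\rho=0$. If $z$ is within distance $r/2+w/4$ of a line $\ell$, then*

$$\mu_z\{x:\operatorname{dist}(x,\ell)\le w\}\ge\phi/4 .$$

*Proof.* The case $\rho=0$ is immediate. Otherwise, take $u\ne0$ with $r/2\le|u|\le\rho$. The circle of radius $|u|$ about $z$ has a point within $w/4$ of $\ell$. All points of the circle within arc length $3w/4$ of that point lie in the strip. They form a closed arc that makes up at least the fraction $\min\{1,3w/(4\pi\rho)\}\ge\phi$ of the circle.

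For finite $m$ we have $m\phi\ge1$. The arc therefore contains at least $\lfloor m\phi\rfloor\ge m\phi/2$ of any $m$ equally spaced points on the circle. For every $m$, including $\infty$, the indicator that $z-u$ lies in the strip thus has average at least $\phi/2$ over the rotations of $u$ in (B2). Integrate with respect to $g_z$, and use (B2) and (B3). ∎

Let $C_1\ge1$ be a large constant. If $C_1\psi_n>h_0$, the assertion is trivial, because $d_H(\widehat S,S)\le\sqrt2$. So assume $C_1\psi_n\le h_0$. Then $\log n=I_n(\tau_n)\le2n^2\psi_n^2$, and hence $\psi_n\ge1/n$ for $n\ge8$. We work on the event (5) and show that

$$\widehat S_h\ne\emptyset\quad\text{and}\quad d_H(\widehat S_h,S)\le3h\qquad\text{for all }h\in[C_1\psi_n,h_0]. \tag{6}$$

For such an $h$, put $w=\gamma h^k$ and $b=r/2+w/4$, and let $\phi$ be as in Lemma S.2. If $C_1$ is large enough, then (4) gives

$$\rho\le\gamma h/8,\qquad \gamma hn\ge4,\qquad w\ge5\rho/m,\qquad 2bn\ge1,\qquad \kappa\phi\ge64Lh. \tag{7}$$

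The last inequality uses $h\le h_0$ and, for $\rho>0$, the bound $w/\rho\ge\gamma h^2/\rho\ge\gamma C_1h$. Moreover, $b\ge\gamma(r+h^k)/4$ and $\phi\ge(\gamma/5)h^k/(\rho+h^k)$. Therefore

$$n^2hb\phi^2\ge\gamma^3I_n(h)/100\ge\gamma^3C_1(\log n)/100. \tag{8}$$

*No distant point is flagged.* Suppose $\operatorname{dist}(z,S)>3h$. By (F1), the values of $f$ on $B(z,3h)$ lie in an interval of length $6Lh$. Since $\rho\le h$, the values of $G\{f\}$ on $B(z,2h)$ lie in the same interval. By (5), inequality (2) fails.

*Every jump point is found.* Let $p\in S$, and apply (F2) with $t=h$. Criterion (2) is unchanged by adding a constant to the data or reversing their sign, so we may take $f^*=f$.

Consider the rectangle centered at the center of $D'$, with half-length $\gamma h/2$ along $\ell$ and half-width $b$. Let $A'$ be its set of design points. Let $A$ be the set of design points in its translate centered at the center of $D$. By (7), $b\le5\gamma h/16$, and the $\rho$-neighborhoods of the two rectangles lie in $D'$ and $D$. Hence (F2) and Lemma S.2 give

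$$G\{f\}\le Lh\ \text{ on }A,\qquad G\{f\}\ge\kappa\phi/4-Lh\ \text{ on }A'. \tag{9}$$

We now count the points in either rectangle. Exchanging rows and columns if necessary, suppose that its axis has slope at most one in absolute value. The part of the axis within $3\gamma h/16$ of the center has a horizontal projection of length at least $\gamma h/4$. It therefore meets at least $\lfloor\gamma hn/4\rfloor\ge\gamma hn/8$ columns. On each of these columns, the segment of half-length $b$ centered on the axis lies in the rectangle and contains at least $\lfloor2bn\rfloor\ge bn$ design points. Thus $|A|,|A'|\ge\gamma hbn^2/8$.

By (8), for large $C_1$ both sets are cells, and $e(A),e(A')<\kappa\phi/32$. Now (5), (7) and (9) yield

$$\widetilde Z(A')-\widetilde Z(A)-e(A)-e(A')>\kappa\phi/4-2Lh-\kappa\phi/8\ge6Lh .$$

The design point $z$ nearest to $p$ satisfies $|z-p|\le1/n\le h$. So $A,A'\subset B(z,2h)$, and $z\in\widehat S_h$. This proves (6).

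Finally, let $h_*$ be the smallest element of $H$ that is at least $C_1\psi_n$. Then $h_*\le2C_1\psi_n$. By (6) and the triangle inequality, $h_*$ is admissible. Hence $\hat h\le h_*$, and

$$d_H(\widehat S,S)\le d_H(\widehat S_{\hat h},\widehat S_{h_*})+3h_*\le9h_*\le18C_1\psi_n .$$

The bound on the expected error follows, since $\sqrt2\,n^{-2}\le\psi_n$. ∎

### S.2 Surfaces and psfs for the lower bounds

We use two families of sets.

*Squares with a thorn.* Let $W$ be the square $[1/4,1/2]^2$, possibly translated by a vector in $[0,1/8]^2$. A *thorn* of length $t\le1/16$ is a translate of

$$\{(x,y):0\le x\le t,\ |y|\le V(x)^k\},$$

where $V(0)=0$ and all difference quotients of $V$ lie in $[1,2]$. Its base, at $x=t$, is placed in the interior of the left side of $W$. The thorn is *standard* if $V(x)=x$.

*Two convex bodies.* Use coordinates centered at a point within $1/n$ of $(1/2,1/2)$. Let $E_0$ be the union of the discs of radius $1/8$ centered at $(0,\pm1/8)$. Their facing arcs are $y=\pm w_0(x)$, where $w_0(x)=1/8-(1/64-x^2)^{1/2}$. Fix a smooth even function $\chi\ge0$ supported in $[-1,1]$, with $\chi(0)>0$ and $|\chi''|\le1$. For $0<\delta\le1/300$, let $E_\delta$ be the union of the two bodies obtained by replacing $w_0$ with

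$$w_\delta(x)=w_0(x)-\delta^2\chi(x/\delta).$$

For $|x|\le1/32$, both $w_0''$ and $w_\delta''$ lie in $[7,10]$. It follows that the bodies are convex, with curvature in $[6,10]$. Also, $w_0(x)\le5x^2$ and $w_\delta(x)\le5x^2-\delta^2\chi(0)$ on that interval. The origin lies on $\partial E_0$, so

$$E_0\triangle E_\delta\subset[-\delta,\delta]\times[-5\delta^2,5\delta^2],\qquad d_H(\partial E_0,\partial E_\delta)\ge\delta\sqrt{\chi(0)/5}. \tag{10}$$

**Lemma S.3.** *There is an absolute constant $\gamma_0\in(0,1)$ such that, for $\gamma\le\gamma_0$, we have $\kappa1_E\in\mathcal F_k$ whenever $E$ is $W$ or $W$ with one thorn. For $k=2$, the same holds for $E_0$ and $E_\delta$.*

*Proof.* Take $S=\partial E$. Condition (F1) is clear. We verify (F2) at a point $p$ and a scale $s\le1/8$, using two observations.

First, suppose (F2) holds at $(p',s')$ with constant $\gamma$, with the disc on one side of the boundary and the band on the other. If $B(p',s')\subset B(p,s)$ and $s'\ge\lambda s$, then it holds at $(p,s)$ with constant $\gamma\lambda^2$.

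Second, let $p=(x_0,w(x_0))$, where $w$ is 2-Lipschitz and $w(x)\ge(x-x_0)^k$ on $[x_0,x_0+s]$. Suppose that, in $B(p,s)\cap\{x>x_0\}$, the function $1_E$ takes one value on $\{|y|<w(x)\}$ and the other on $\{|y|>w(x)\}$. Then (F2) holds at $(p,s)$ with constant $1/400$. To see this, put $x_1=x_0+s/8$. Consider the discs of radius $s/20$ centered at

$$(x_1,\ w(x_1)+s/8)\qquad\text{and}\qquad(x_1,\ (w(x_1)-s/8)_+).$$

Both lie in $B(p,s)\cap\{x>x_0+s/20\}$. The first lies above the graph of $w$, since $1/(8\sqrt5)>1/20$. If $w(x_1)\ge s/8$, the second lies in $\{|y|<w(x)\}$ for the same reason. Otherwise it is centered on the axis, and its band $|y|\le s^k/400$ lies in $\{|y|<w(x)\}$. Shrinking the discs proves the observation, which also applies after reflection in either axis.

Now let $E$ be the square, with or without a thorn. If $p\in S\cap\partial W$, then $B(p,s)$ contains an open quarter disc in $E$ and another in its complement, which suffices. Let $p=(x_0,\pm V(x_0)^k)$ lie on the thorn. The function $V^k$ is 2-Lipschitz, because $V\le1/8$. There are three ranges of $s$.

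- For $s\le t/4$, use the second observation, looking to the right if $x_0\le t/2$ and to the left otherwise. In both cases $V(x)\ge|x-x_0|$ on the relevant interval.
- For $t/4<s\le4t$, use the first observation with $p'=p$ and $s'=t/4$.
- For $s>4t$, use the first observation with $s'=s/4$ and with $p'$ the nearer end of the base, which is within $3t$ of $p$.

For $E_0$ and $E_\delta$, consider a boundary point on a facing arc with $|x_0|\le1/64$, and let $s\le1/64$. The second observation applies, looking away from the contact, because the profile is even and has second derivative at least 7. Every other boundary point has a neighborhood of absolute size in which $E$ coincides with a disc of radius $1/8$. Larger scales follow from the first observation. ∎

A *$t$-box* is a translate of $[-t,t]\times[-t^k,t^k]$. A standard thorn of length $t$ lies in the $t$-box centered at the midpoint of its base. We say that $g$ *hides* a set $\Delta$ if $\mu_z(\Delta)=0$ for all $z\in\Lambda_n$.

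**Lemma S.4.** *Let $0<t\le1$.*

*(a) Let $\rho>0$ and $m<\infty$. Suppose that a Borel set $\Delta$ meets every disc of radius $\rho$ in area at most $\pi\rho^2/(4m)$. Then $\Delta$ is hidden by some $g\in\mathcal G(\rho,\rho,m)$ with densities at most $2/(\pi\rho^2)$. This applies to every strip of half-width at most $\rho/(6m)$.*

*(b) If $t\le\rho/12$, each $t$-box is hidden by some $g\in\mathcal G(\rho,\rho,\infty)$.*

*(c) If $t^k\le(n^{-1}-r)/4$, each $t$-box centered midway between two adjacent rows of design points is hidden by some $g\in\mathcal G(\rho,r,\infty)$.*

*(d) Let $t\ge\rho$ and $r+t^k\ge1/n$. Let $Q_1,\dots,Q_M$ be $t$-boxes at mutual distances greater than $2\rho$. There is a $g\in\mathcal G(\rho,r,\infty)$, of the form (3) if $\rho>0$, such that*

$$\sum_{z\in\Lambda_n}\mu_z(Q_j)^2\le750\,I_n(t)\qquad\text{for every }j.$$

*Proof.* (a) The symmetries in (B2) form a group of order $2m$. Remove from $B(0,\rho)$ the $2m$ images of $(z-\Delta)\cap B(0,\rho)$. The remainder is invariant and has area at least $\pi\rho^2/2$. Let $g_z$ be uniform on it. Its density is at most $2/(\pi\rho^2)$, which gives (B3) with $r=\rho$. A strip of half-width $\rho/(6m)$ meets the disc in area at most $2\rho^2/(3m)\le\pi\rho^2/(4m)$.

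(b) The box has diameter at most $\rho/4$, so its distances from $z$ lie in an interval of that length. The corresponding annulus meets $B(0,\rho)$ in area at most $\pi\rho^2/2$. Remove it and proceed as in (a).

(c) Here $r<1/n$. Each design point is at distance at least $(n^{-1}+r)/4>r/2$ from the box. If $\rho=0$, there is nothing more to prove. Otherwise, let $g_z$ be uniform on a sufficiently thin annulus with inner radius $r/2$.

(d) Put $R_0=\min\{\rho,r+t^k\}$. Use (3) with $R(z)=\rho$ if $z$ is within $R_0$ of some box, and with $R(z)=R_0$ otherwise. If $\rho=0$, use point masses. Since the boxes are separated, $\mu_z(Q_j)=0$ unless $z$ is within $R_0$ of $Q_j$. As $1\le n(r+t^k)\le2nt$, the number of such design points is at most

$$\{2n(t+R_0)+1\}\{2n(t^k+R_0)+1\}\le30n^2t(r+t^k).$$

For each of them, $\mu_z(Q_j)\le\min\{1,4t^k/\rho\}\le5t^k/(\rho+t^k)$. The bound follows. ∎

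### S.3 Proofs of Theorem 3.1(ii) and Proposition 4.1

We use the following case of Theorem 2.5 in Tsybakov (2009). Suppose that $S_0,\dots,S_M$, with $M\ge2$, are at mutual distances at least $t$, and that the corresponding data laws satisfy

$$\frac1M\sum_{j=1}^M\mathrm{KL}(P_j,P_0)\le\frac{\log M}{10}. \tag{11}$$

Then every estimator has error at least $t/2$, under some $P_j$, with probability at least

$$\frac{\sqrt M}{1+\sqrt M}\Big\{\frac45-(5\log M)^{-1/2}\Big\}.$$

This exceeds $1/2$ for large $M$. We also use the following bound. If two surfaces of the form $\kappa1_E$ differ only inside $Q$ and are blurred by the same $g$, then

$$\mathrm{KL}\le\frac{\kappa^2}{2\sigma^2}\sum_{z\in\Lambda_n}\mu_z(Q)^2. \tag{12}$$

*Proof of Theorem 3.1(ii).* Let $\psi'\in(0,1]$ be the largest of the first three terms in (4), and put $t=\psi'/100$. Compare $W$ with $W$ carrying a standard thorn of length $t$ whose axis is midway between two rows. The two boundaries are at Hausdorff distance at least $t$. According to which term equals $\psi'$, part (b), (a) or (c) of Lemma S.4 gives a $g\in\mathcal G(\rho,r,m)$ that hides the thorn. The two data laws then coincide. Under one of them, the error is at least $\psi'/200$ with probability at least $1/2$.

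Let $c_1\le1/100$ be a small constant. If $c_1\tau_n\le\psi'$, we are done. Otherwise put $t=c_1\tau_n>\psi'$, so that $t>\rho$ and $r+t^k\ge1/n$. Since $I_n(1)\ge n^2/4$, we have $\tau_n\le1$. Using $\rho\le\tau_n$, we get

$$\log n=I_n(\tau_n)\ge n^2\tau_n^{3k-1}/4\ge n^2\tau_n^5/4 .$$

Hence $t\le n^{-1/3}$ for large $n$.

Put $M=\lfloor n^{1/3}/100\rfloor$. For $1\le j\le M$, let $T_j$ be the standard thorn of length $t$ attached to $W=[1/4,1/2]^2$ at height

$$y_j=\big(\lceil n/3\rceil+j\lceil5n^{2/3}\rceil\big)/n, \tag{13}$$

and let $Q_j$ be its $t$-box. For large $n$, these heights lie in $[1/3,2/5]$. The boxes are at mutual distances at least $3t>2\rho$. The sets $S_0=\partial W$ and $S_j=\partial(W\cup T_j)$ are at mutual Hausdorff distances at least $t$, as one sees from the tips.

For the $g$ of Lemma S.4(d), inequality (12) gives

$$\mathrm{KL}(P_j,P_0)\le375\kappa^2\sigma^{-2}I_n(t)\le375\kappa^2\sigma^{-2}c_1\log n .$$

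Since $\log M\ge(\log n)/4$ for large $n$, condition (11) holds when $c_1$ is small. ∎

*Proof of Proposition 4.1.* For $t\le1/100$, compare $E_0$ with $E_{t/3}$, placing the contact point midway between two rows. By (10), they differ only inside a $t$-box, and their boundaries are at distance at least a constant multiple of $t$. For $t=\psi'/100$, the box can be hidden as above.

If $c_1\tau_n^\circ>\psi'$, take $t=c_1\tau_n^\circ\le1/100$ instead, and apply Lemma S.4(d) with one box. By (12), the divergence is at most $375\kappa^2\sigma^{-2}c_1\le1/2$ for small $c_1$. Pinsker's inequality bounds the total variation distance by $1/2$. So one of the two error probabilities is at least $1/4$. ∎

### S.4 Proof of Theorem 3.2

*Lower bounds.* Let $t\le n^{-1/3}$, and take the thorns and boxes at the heights (13). Translate the whole configuration by a vector $\theta$ that is uniform on $[0,\eta]^2$, where $\eta=\lfloor n/8\rfloor/n\ge1/16$. A given point lies in $Q_j+\theta$ with probability at most $4t^{k+1}/\eta^2$. By Fubini's theorem and Markov's inequality, with probability at least $2/3$,

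$$\frac1M\sum_{j=1}^M\sum_{z\in\Lambda_n}\mu_z(Q_j+\theta)\le3072\,n^2t^{k+1}. \tag{14}$$

Fix such a $\theta$. Since $\mu_z\le1$, inequality (12) bounds the average divergence by $Cn^2t^{k+1}$. Thus (11) holds for $t=c(\log n/n^2)^{1/(k+1)}$. This proves the lower bound in (ii).

Now suppose that $g_z=g_0$ for all $z$. The heights $y_j$ are multiples of $1/n$. Hence, for all $z$ and $j$,

$$\mu_z(Q_j+\theta)\le v(\theta):=g_0\{u:\operatorname{dist}(u_2+\theta_2,\ n^{-1}\mathbb Z)\le t^k\}.$$

Since $\eta$ is a multiple of $1/n$, we have $\mathrm E\,v(\theta)\le2nt^k$. So some $\theta$ satisfies both (14) and $v(\theta)\le6nt^k$. For this $\theta$, the average divergence is at most $Cn^3t^{2k+1}$. Thus (11) holds for $t=c(\log n/n^3)^{1/(2k+1)}$. This proves the lower bound in (i).

*Attainment in (i).* Let $r=\rho=1/n$, $m=\infty$ and $t_*=(\log n/n^3)^{1/(2k+1)}$. Since $k>1$, we have $(4t_*)^k\le1/n\le t_*$ for large $n$. Then $I_n(4t_*)\ge n^3t_*^{2k+1}=\log n$. So $\psi_n\le4t_*$, and Theorem 3.1(i) applies.

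*Attainment in (ii).* We use the psf to imitate a jittered design, whose advantage over a regular grid is classical (Korostelev and Tsybakov 1993). Put $h=C_2(\log n/n^2)^{1/(k+1)}$ and $w=\gamma h^k$. Note that $nh\to\infty$ and $n^2w\to\infty$. Let the $U_z$ be independent and uniform on $[-1/(2n),1/(2n)]^2$, and put $X_z=z-U_z$.

Consider the rectangles in $[1/16,15/16]^2$ with half-sides $\gamma h/4$ and $w/4$ whose center coordinates and angle are multiples of $n^{-2}$. There are $O(n^6)$ of them. The number of points $X_z$ in each is a sum of independent indicators with mean

$$\nu=n^2\gamma hw/4=\gamma^2C_2^{k+1}(\log n)/4.$$

By Chernoff's bound, this number is below $\nu/2$ with probability at most $e^{-\nu/8}$. For large $C_2$, we can therefore fix the $U_z$ so that all these rectangles contain at least $\nu/2$ points. For large $n$, every rectangle in $[1/16,15/16]^2$ with half-sides $\gamma h/2$ and $w/2$ contains one of them.

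Let $g_z$ be the equal mixture of the uniform distributions on four discs of radius $n^{-2}$, centered at $(\pm U_{z,1},\pm U_{z,2})$. Then $g\in\mathcal G(1/n,0,2)$ and $\mu_z(B(X_z,n^{-2}))\ge1/4$.

Use the detector (2) at bandwidth $h$, with cells now of the form $\{z:X_z\in R\}$ for rectangles $R$. Lemma S.1 and the argument excluding distant points are unchanged. Given $p\in S$, apply (F2) with $t=h$. Define $A'$ and $A$ by the rectangles with half-sides $\gamma h/2$ and $w/2$ that are parallel to $\ell$ and centered at the centers of $D'$ and $D$.

For large $n$, each $z\in A$ has $B(z,1/n)\subset D$. Each $z\in A'$ has $B(z,1/n)\subset D'$ and $B(X_z,n^{-2})\subset P$. So (9) holds with $\phi=1$. Both sets have at least $\nu/2$ points. For large $C_2$, they are therefore cells with $e(A),e(A')<\kappa/32$. Also, $64Lh\le\kappa$ for large $n$. As in Section S.1, $\widehat S_h$ is nonempty and $d_H(\widehat S_h,S)\le3h$ with probability at least $1-n^{-2}$. Returning $\Lambda_n$ when $\widehat S_h$ is empty gives $R_n(g)\le3h+\sqrt2\,n^{-2}$. ∎

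### S.5 Proof of Theorem 4.2

Use coordinates in which the left side of $W$ has midpoint $(1/16,0)$. By Lemma S.4(a), there is a $g_n\in\mathcal G(\rho_n,\rho_n,2)$, with the stated bound on its densities, that hides the strip $|y|\le\rho_n/12$.

Choose $n_1<n_2<\cdots$ so that $v_j=(\rho_{n_j}/12)^{1/2}$ satisfies $v_1\le1/32$ and $v_{j+1}\le v_j/10$. Let $\zeta$ be smooth and nonincreasing, equal to 1 on $[0,1/4]$ and to 0 on $[1,\infty)$, with $|\zeta'|\le2$. For $\omega\in\{0,1\}^{\mathbb N}$, define

$$\xi_\omega(v)=v+\sum_{j\ge1}\omega_j\frac{v_j}4\,\zeta(v/v_j),\qquad E^\omega=W\cup\big\{(x,y):\xi_\omega(|y|^{1/2})\le x\le1/16\big\}.$$

The intervals $[v_j/4,v_j]$ are disjoint. Hence $\xi_\omega$ is smooth for $v>0$, with derivative in $[1/2,1]$. Its inverse has slopes in $[1,2]$. So $E^\omega$ is a square with a thorn, for $k=2$, and its boundary has the stated form. By Lemma S.3, $\kappa1_{E^\omega}\in\mathcal F_2$.

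The leftmost point of $\partial E^\omega$ has abscissa $\theta=\sum_i\omega_iv_i/4$. The partial sums $\theta_j=\sum_{i\le j}\omega_iv_i/4$ satisfy $|\theta-\theta_j|\le v_j/36$.

Let the $\omega_j$ be independent fair bits, independent of the errors. Let $\mathcal H_j$ be the σ-field generated by all the errors and by $\omega_1,\dots,\omega_j$. Outside the strip $|y|\le v_j^2$, the set $E^\omega$ depends only on $\omega_1,\dots,\omega_{j-1}$. That strip is hidden at sample size $n_j$. Therefore the smallest abscissa $\lambda_j$ of $\widetilde S_{n_j}$ is $\mathcal H_{j-1}$-measurable.

Given $\mathcal H_{j-1}$, the two equally likely values of $\theta_j$ differ by $v_j/4$. So the event

$$A_j=\{|\lambda_j-\theta_j|\ge v_j/8\}\in\mathcal H_j$$

has conditional probability at least $1/2$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $A_j$ occur almost surely. On $A_j$,

$$d_H(\widetilde S_{n_j},\partial E^\omega)\ge|\lambda_j-\theta|\ge\Big(\frac18-\frac1{36}\Big)v_j\ge\frac{\rho_{n_j}^{1/2}}{40}.$$

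By Fubini's theorem, there is a fixed $\omega$ for which this happens infinitely often, almost surely with respect to the errors. ∎
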